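# Total curvature of the central path in the optimal control of semilinear elliptic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans and Silva estimated the distance from the solutions $u_\varepsilon$ of an interior penalty problem to a nonnegative optimal control $u_0$. We ask from which direction they arrive, and how much the curve $\varepsilon\mapsto u_\varepsilon\in L^2$ turns on the way. We assume a $C^3$ nonlinearity and a strong second order condition.

For the logarithmic barrier, the curve has a limiting tangent if and only if strict complementarity *fails*, and we characterize when its total curvature is finite. The total curvature down to the parameter $\varepsilon$ is at most $(\sqrt2/8+o(1))\log(1/\varepsilon)$. When the adjoint state vanishes transversally, this bound is attained, and the curve winds into $u_0$ like a logarithmic spiral whose constants depend neither on the data nor on the dimension. If the adjoint state also changes sign, the total curvature is finite for the entropy, and it is finite for the barrier $z^{-\beta}$ exactly when $\beta>1$.

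## 1. Preliminaries

Let $\Omega\subset\mathbb R^n$ be a bounded domain with $C^2$ boundary, and let $s\in[2,\infty)$ with $s>n/2$. We study the problem of Bonnans and Silva [4],

$$
(\mathcal{CP}_0)\qquad \text{Min } J_0(u):=\tfrac12\|y_u-\bar y\|_2^2+\tfrac N2\|u\|_2^2\quad\text{s.t. } u\in L^s,\ u\ge0,
$$

where

$$
-\Delta y_u+\phi(y_u)=f+u\ \text{ in }\Omega,\qquad y_u=0\ \text{ on }\partial\Omega .
$$

We take $N>0$, $f\in L^s$ and $\bar y\in L^\infty$. The function $\phi$ is nondecreasing, Lipschitz and of class $C^{m+1}$ for some $m\ge2$.

Put $S_u:=(-\Delta+\phi'(y_u))^{-1}$, with Dirichlet conditions. The adjoint state is $p_u:=S_u(y_u-\bar y)$, and we set $Q(u):=-p_u/N$. By elliptic regularity and the implicit function theorem, $Q:L^s\to C^1(\bar\Omega)$ is of class $C^m$, and

$$
Q'(u)=-N^{-1}S_u\,(1-p_u\phi''(y_u))\,S_u,\qquad D^2J_0(u)(v,v)=N\langle v-Q'(u)v,v\rangle .
$$

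Thus $Q'(u)$ extends to a compact operator on $L^2$, which depends continuously on $u$ in operator norm.

Fix a local solution $u_0$, and write $p_0:=p_{u_0}$ and $q_0:=Q(u_0)$. The first order conditions give $u_0=\Pi_0(q_0)$, where $\Pi_0(q):=q^+$. We use two hypotheses.

**(H1)** The set $\{p_0=0\}$ has measure zero (strict complementarity).

**(H2′)** $D^2J_0(u_0)(v,v)>0$ for every nonzero $v\in L^2$ that vanishes on $\{p_0>0\}$.

*We assume (H2′) throughout, and (H1) only where stated.* Under (H1), the subspace in (H2′) is the critical cone, so (H2′) is then the second order condition of [4].

### Penalized problem

Let $\ell(z)$ be one of the barriers $-\log z$, $z^{-\beta}$ with $\beta>0$, or $z\log z$. The optimality condition for minimizing $J_0(u)+\varepsilon\int_\Omega\ell(u)$ is

$$
u=\Pi_\varepsilon(Q(u)),\tag{1}
$$

where $\Pi_\varepsilon(q)$ is the positive root $z$ of $z+(\varepsilon/N)\ell'(z)=q$. The function $\Pi_\varepsilon$ is smooth and convex, satisfies $0<\Pi_\varepsilon'<1$, and tends to $\Pi_0$ locally uniformly. As in [4], put

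$$
\delta\Pi(\varepsilon):=\Pi_\varepsilon(q_0)-\Pi_0(q_0).
$$

By Proposition 2 below, the solutions of (1) near $u_0$ form a $C^m$ curve $(u_\varepsilon)_{0<\varepsilon\le\bar\varepsilon}$, the *central path*. Its unit tangent and its total curvature in $L^2$ are

$$
T_\varepsilon:=\frac{du_\varepsilon/d\varepsilon}{\|du_\varepsilon/d\varepsilon\|_2},\qquad 
\mathcal K(\varepsilon):=\int_\varepsilon^{\bar\varepsilon}\Big\|\frac{dT_t}{dt}\Big\|_2\,dt .
$$

We ask whether $T_\varepsilon$ converges as $\varepsilon\downarrow0$, and how fast $\mathcal K(\varepsilon)$ can grow. Theorems 5 to 8 answer this for the logarithmic barrier. Theorem 9 treats the other barriers in the transversal case.

### Earlier work

Under (H1) and (H2′), Bonnans and Silva [4] expand the state and the adjoint state around their limits and bound the error by $\delta\Pi(\varepsilon)$. For the logarithmic barrier and a regular switching set they obtain $\|u_\varepsilon-u_0\|_2=O(\varepsilon^{3/4})$. The case of ordinary differential equations is treated in [2], and path following in function space in [9, 11]. We know of no earlier result on the total curvature of these paths.

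For a convex quadratic program in finite dimension, the logarithmic central path is semialgebraic, so it has a limiting tangent and finite total curvature. It is even analytic in $\sqrt\varepsilon$ at its endpoint [10]. Reparametrizations of this kind are the basis of superlinear higher order predictors; see [8] for a recent semidefinite version. The total curvature in linear programming is studied in [1, 5, 6], and specially constructed convex problems with badly behaved paths are given in [3, 7]. Here infinite curvature appears in the most regular situation, even when the state equation is linear.

### The central path

We first construct the path, since we do not assume (H1). For two controls $u,\tilde u$, put $\bar Q:=\int_0^1Q'(\tilde u+t(u-\tilde u))\,dt$. We write $A\asymp B$ if $A/B$ lies between two positive constants.

**Lemma 1.** *There are $\eta,C>0$ with the following property. Let $u,\tilde u$ be within $\eta$ of $u_0$ in $L^\infty$, and let $D:\Omega\to[0,1]$ be measurable with $\int_{\{p_0>0\}}D\le\eta$. Then $I-D\bar Q$ is invertible on $L^2$ and on $L^\infty$, and both inverses have norm at most $C$.*

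*Proof.* The operator $D\bar Q$ is compact on both spaces, so a priori bounds suffice. Suppose that the $L^2$ bound fails. Then there are $\eta_j\to0$, corresponding $D_j$ and $\bar Q_j$, and unit vectors $v_j$ with $v_j-D_j\bar Q_jv_j\to0$.

Along a subsequence, $v_j\rightharpoonup v$ and $D_j\to D$ weakly-$*$. We have $0\le D\le1$, and $D=0$ on $\{p_0>0\}$. By compactness, $\bar Q_jv_j\to z:=Q'(u_0)v$ strongly, so $v=Dz$. Hence $v$ vanishes on $\{p_0>0\}$, and

$$
\|v\|_2^2=\int D^2z^2\le\int Dz^2=\langle v,Q'(u_0)v\rangle .
$$

By (H2′), $v=0$. Then $z=0$ and $v_j\to0$ strongly, a contradiction.

Now let $v\in L^\infty$ and $w:=v-D\bar Qv$. Interpolation and the $L^2$ bound give

$$
\|v\|_\infty\le\|w\|_\infty+C\|v\|_s\le\|w\|_\infty+\tfrac12\|v\|_\infty+C'\|w\|_2 .\qquad\square
$$

**Proposition 2.** *There are $b,\bar\varepsilon>0$ such that, for $0<\varepsilon\le\bar\varepsilon$, equation (1) has exactly one solution with $\|u_\varepsilon-u_0\|_\infty<b$. The map $\varepsilon\mapsto u_\varepsilon\in L^\infty$ is of class $C^m$. Moreover,*

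$$
(I-D\bar Q)(u_\varepsilon-u_0)=\delta\Pi(\varepsilon),\tag{2}
$$

*where $\bar Q$ is formed with $u_\varepsilon,u_0$ and $D$ is as in Lemma 1. That lemma also applies to*

$$
L:=I-\Pi_\varepsilon'(q_\varepsilon)\,Q'(u_\varepsilon),\qquad q_\varepsilon:=Q(u_\varepsilon).
$$

*Proof.* Let $G(u):=u-\Pi_\varepsilon(Q(u))$. In the ball of radius $b$ we have $G(u)-G(\tilde u)=(I-D\bar Q)(u-\tilde u)$, where $D$ is the mean of $\Pi_\varepsilon'$ between $Q(u)$ and $Q(\tilde u)$.

By convexity, $D\le\Pi_\varepsilon'(q_0+Cb)$, and $\Pi_\varepsilon'(q)\to0$ for $q<0$. The upper limit of $\int_{\{p_0>0\}}\Pi_\varepsilon'(q_0+Cb)$ is therefore at most $|\{-Cb\le q_0<0\}|$. Choosing first $b$ and then $\bar\varepsilon$ small, we can apply Lemma 1. So $G$ is injective in the ball, and $G'(u)^{-1}$ is uniformly bounded there.

We have $G(u_0)=-\delta\Pi(\varepsilon)\to0$ in $L^\infty$. For small $\varepsilon$, the solution of $du/dt=G'(u)^{-1}\delta\Pi(\varepsilon)$ with $u(0)=u_0$ stays in the ball until $t=1$, and $G(u(1))=0$. The implicit function theorem gives the smoothness. Taking $u=u_\varepsilon$ and $\tilde u=u_0$ gives (2). $\square$

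The localized minimizers of [4] solve (1) and converge to $u_0$. They therefore lie on this path for small $\varepsilon$.

## 2. Asymptotic expansion and curvature estimation

In this section $\ell(z)=-\log z$. With $\sigma:=\sqrt{\varepsilon/N}$ we have $\Pi_\varepsilon(q)=\sigma P(q/\sigma)$, where $P(t):=\frac12(t+\sqrt{t^2+4})$. Define

$$
g(t):=P(t)-t^+=\frac2{|t|+\sqrt{t^2+4}},\qquad h(t):=P(t)-tP'(t)=\frac2{\sqrt{t^2+4}} .
$$

We write $u',q'$ for the derivatives of $u_\varepsilon,q_\varepsilon$ with respect to $\sigma$, and $\partial:=\sigma\,d/d\sigma$. The rescaled unknowns are

$$
\xi_0:=\frac{q_0}\sigma,\qquad \xi:=\frac{q_\varepsilon}\sigma,\qquad r:=\xi-\xi_0,\qquad v:=\frac{u_\varepsilon-u_0}\sigma .
$$

Differentiating $u_\varepsilon=\sigma P(\xi)$ twice, with $h'(t)=-tP''(t)$ and $\partial\xi=q'-\xi=\partial r-\xi_0$, gives

$$
Lu'=h(\xi),\qquad L\,\partial u'=P''(\xi)(q'-\xi)^2+\sigma P'(\xi)\,Q''(u_\varepsilon)(u',u').\tag{3}
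$$

In particular $u'\ne0$. The angular speed $\Theta:=\|\partial T_\varepsilon\|_2$ satisfies

$$
\Theta=\frac{\operatorname{dist}(\partial u',\mathbb Ru')}{\|u'\|_2},\qquad \mathcal K(\varepsilon)=\int_\sigma^{\bar\sigma}\Theta(t)\,\frac{dt}t .\tag{4}
$$

Finally, put $h_\sigma:=h(\xi_0)$ and $\omega:=\|h_\sigma\|_2$.

**Lemma 3.** *We have*

$$
\|u_\varepsilon-u_0\|_2\asymp\sigma\omega,\qquad \omega\ge c\sqrt\sigma,\qquad \omega^2\to|\{p_0=0\}| .
$$

*Under (H1), $h_\sigma/\omega\rightharpoonup0$ in $L^2$.*

*Proof.* The first claim follows from (2), since $\delta\Pi(\varepsilon)=\sigma g(\xi_0)$ and $h/2\le g\le h$. The function $q_0$ is Lipschitz and vanishes on $\partial\Omega$, so $h_\sigma\ge c$ within distance $\sigma$ of the boundary. This gives the second claim. The third follows by dominated convergence.

On $\{|q_0|\ge\delta\}$ we have $h_\sigma/\omega\le C\sqrt\sigma/\delta\to0$. Under (H1), the measure of the complementary set tends to zero with $\delta$. Since $h_\sigma/\omega$ has norm one, it converges weakly to zero. $\square$

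Curvature involves two derivatives of the path, so we need an expansion that can be differentiated.

**Theorem 4.** *Let $0\le k\le m$.*

(i) *The functions $\partial^kv$ and $\partial^kr$ stay bounded in $L^\infty$ as $\varepsilon\downarrow0$.*

(ii) *Under (H1),*

$$
\|\partial^k(v-g(\xi_0))\|_2+\|\partial^kr\|_2=o(\omega).
$$

*Consequently, under (H1), we have in $L^2$*

$$
\partial^ku'=\partial^kh_\sigma+o(\omega),\qquad 0\le k\le m-1.\tag{5}
$$

*Proof.* Put $\psi_k:=\partial^k[g(\xi_0)]$. Since $\partial\xi_0=-\xi_0$, the formula for $g$ shows that $|\psi_k|\le C_kh_\sigma$.

(i) For $k=0$, equation (2) gives $(I-D\bar Q)v=\psi_0$, and $r=\bar Qv$. So both are bounded.

Let $k\ge1$, and assume the bounds at lower orders. Write

$$
v=g(\xi_0)+\Phi(\xi_0,r),\qquad \Phi(t,r):=\int_0^rP'(t+\tau)\,d\tau .
$$

We have $|P^{(i)}(t)|\le C_i(1+|t|)^{1-i}$ for $i\ge1$. For bounded $r$, each function $(t\partial_t)^i\partial_r^j\Phi$ is therefore bounded, and it is $O(|r|)$ if $j=0$. The chain rule gives

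$$
\partial^kv=\psi_k+P'(\xi)\,\partial^kr+R_k,\qquad |R_k|\le C\sum_{j<k}|\partial^jr| .\tag{6}
$$

By the induction hypothesis, $\partial^j(u_\varepsilon-u_0)=O(\sigma)$ in $L^\infty$ for $j<k$. Taylor's formula for $j=0$, and the chain rule for $1\le j\le k$, yield

$$
\partial^j(q_\varepsilon-q_0)=Q'(u_\varepsilon)\,\partial^j(u_\varepsilon-u_0)+O(\sigma^2).
$$

Since $\partial^k(\sigma^{-1}X)=\sigma^{-1}(\partial-1)^kX$, it follows that

$$
\partial^kr=Q'(u_\varepsilon)\,\partial^kv+O(\sigma)\quad\text{in }L^\infty.\tag{7}
$$

Combining (6) and (7), we obtain

$$
L(\partial^kv-\psi_k)=P'(\xi)\,Q'(u_\varepsilon)\psi_k+R_k+O(\sigma).\tag{8}
$$

Lemma 1 now bounds $\partial^kv$, and (7) bounds $\partial^kr$.

(ii) By Lemma 3 and the bound $|\psi_k|\le C_kh_\sigma$, we have $\psi_k/\omega\rightharpoonup0$. Both $\bar Q$ and $Q'(u_\varepsilon)$ converge in norm to the compact operator $Q'(u_0)$. Hence they map $\psi_k$ to functions of $L^2$ norm $o(\omega)$.

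The case $k=0$ follows from $(I-D\bar Q)(v-\psi_0)=D\bar Q\psi_0$ and $r=\bar Qv$. For $k\ge1$, we have $\|R_k\|_2=o(\omega)$ by induction, and $\sigma=o(\omega)$ by Lemma 3. So (8) and (7) give the claim.

Finally, (5) follows from $u'=(\partial+1)v$ and $h_\sigma=(\partial+1)g(\xi_0)$. $\square$

We can now decide when the path has a tangent and when its total curvature is finite. For $k\in\mathbb Z$, let

$$
E_k:=\{2^{-k-1}<|p_0|\le2^{-k}\}.
$$

**Theorem 5 (Tangent at the solution).**

(i) *If (H1) holds, then $T_\varepsilon$ and $(u_\varepsilon-u_0)/\|u_\varepsilon-u_0\|_2$ converge weakly to zero, and $\mathcal K(\varepsilon)\to\infty$.*

(ii) *If (H1) fails, then $T_\varepsilon$ converges strongly and $\mathcal K(\varepsilon)=o\big(\sqrt{\log(1/\varepsilon)}\big)$.*

(iii) *The total curvature is finite if and only if (H1) fails and $\sum_k|E_k|^{1/2}<\infty$.*

*Proof.* Under (H1), the weak limits follow from Theorem 4 and Lemma 3. If $\mathcal K$ were bounded, $T_\varepsilon$ would converge strongly to a unit vector. This proves (i).

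From now on, suppose that (H1) fails. Since $r$ is bounded, (3) gives $\|u'\|_2\asymp1$.

*Upper bound.* Put

$$
\gamma(t):=\frac{|t|}{1+t^2},\qquad \theta(\sigma):=\|\gamma(\xi_0)\|_2+\sigma .
$$

By dominated convergence, $\theta\to0$. In (6) with $k=1$, the terms

$$
\psi_1=(h-g)(\xi_0),\qquad R_1=-\xi_0\big(P'(\xi)-P'(\xi_0)\big)
$$

are both $O(\gamma(\xi_0))$. By (8) and (7), $\|\partial v\|_2+\|\partial r\|_2\le C\theta$. Next,

$$
P''(\xi)(\partial r-\xi_0)^2\le C\big(\gamma(\xi_0)+|\partial r|\big).
$$

So (3) gives $\|\partial u'\|_2\le C\theta$, and hence $\Theta\le C\theta$.

By Fubini's theorem, $\int_0^{\bar\sigma}\theta^2\,d\sigma/\sigma<\infty$. The Cauchy–Schwarz inequality, applied on the tail of this integral, yields $\mathcal K=o(\sqrt{\log(1/\varepsilon)})$. We also have

$$
\|\gamma(\xi_0)\|_2\le C\sum_k\gamma(2^{-k}/\sigma)\,|E_k|^{1/2}.
$$

Integrating against $d\sigma/\sigma$ gives $\mathcal K\le C(1+\sum_k|E_k|^{1/2})$.

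*Lower bound.* The functions $\partial v$ and $\partial u'$ are bounded in $L^\infty$ and tend to zero in $L^2$, hence in $L^s$. So $\partial r$ and $Q'(u_\varepsilon)\partial u'$ tend to zero uniformly.

Let $k$ be large and $\sigma\in[2^{-k-1},2^{-k}]$. On $E_k$ we have $|\xi_0|\asymp1$, and (3) gives $\partial u'\ge c>0$ there. The projection of $\partial u'$ on $\mathbb Ru'$ is $\alpha u'$ with $\alpha\to0$, and $u'$ is bounded in $L^\infty$. Therefore $\Theta\ge c'|E_k|^{1/2}$ on this interval. Summing over $k$ completes the proof of (iii).

*Convergence of the tangent.* We use the $\sqrt\varepsilon$ scaling that is familiar at degenerate solutions in finite dimension [10, 12]. The function $r=\bar Qv$ is bounded in $C^1(\bar\Omega)$. So every sequence $\sigma\to0$ has a subsequence along which $r\to r_*$ uniformly. Then $v=P(\xi_0+r)-\xi_0^+$ converges pointwise and boundedly to

$$
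v_*=r_*\mathbf 1_{\{q_0>0\}}+P(r_*)\mathbf 1_{\{q_0=0\}},\qquad\text{and}\quad r_*=Q'(u_0)v_* .
$$

The difference of two such limits lies in the kernel of an operator $I-DQ'(u_0)$ covered by Lemma 1. So $v_*$ is unique. It is nonzero because $P>0$. Hence $u'=v+\partial v\to v_*$ in $L^2$, and $T_\varepsilon$ converges. $\square$

By Lemma 3, (H1) is equivalent to $\|u_\varepsilon-u_0\|_2=o(\sqrt\varepsilon)$. Thus *any* improvement on the rate $\sqrt\varepsilon$ forces infinite total curvature.

The next theorem bounds the curvature in terms of the rate. Define $\rho=\rho(\varepsilon)$ by $\|u_\varepsilon-u_0\|_2=\varepsilon^{\rho}$. By Lemma 3, its limit points lie in $[\frac12,\frac34]$.

**Theorem 6 (Universal bound).** *With or without (H1),*

$$
\left(\frac{\mathcal K(\varepsilon)}{\log(1/\varepsilon)}\right)^2\le\frac12\Big(\rho-\frac12\Big)(1-\rho)+o(1).\tag{9}
$$

*In particular,*

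$$
\limsup_{\varepsilon\downarrow0}\frac{\mathcal K(\varepsilon)}{\log(1/\varepsilon)}\le\frac{\sqrt2}8 .
$$

*Proof.* If (H1) fails, then $\rho\to\frac12$ and Theorem 5(ii) gives (9). So assume (H1).

Put $W:=h_\sigma^2$, and define a probability measure $\nu_\sigma$ on $[0,1]$ by

$$
\int F\,d\nu_\sigma:=\omega^{-2}\int_\Omega F(W)\,W\,dx .
$$

The map $F\mapsto h_\sigma F(W)/\omega$ is an isometry from $L^2(\nu_\sigma)$ into $L^2(\Omega)$. Let $\mu$ and $V$ be the mean and the variance of $\nu_\sigma$. Direct differentiation gives

$$
\partial h_\sigma=h_\sigma(1-W),\qquad \partial W=2W(1-W).\tag{10}
$$

By (4) and (5), it follows that

$$
\Theta^2=V+o(1).\tag{11}
$$

The moments $M_j:=\int_\Omega W^j$ satisfy $\partial M_j=2j(M_j-M_{j+1})$. Since $\omega^2=M_1$, $\mu=M_2/M_1$ and $V=M_3/M_1-\mu^2$, we obtain the exact identities

$$
\partial\log\omega=1-\mu,\qquad V=\tfrac12\mu(1-\mu)-\tfrac14\,\partial\mu .\tag{12}
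$$

Integrate over $[\sigma,\bar\sigma]$ with respect to $dt/t$, and put

$$
\Lambda:=\log(\bar\sigma/\sigma),\qquad A:=\int\mu,\qquad B:=\int(1-\mu).
$$

The integral of $\partial\mu$ is bounded, because $0\le\mu\le1$. Jensen's inequality gives $\int\mu(1-\mu)\le AB/\Lambda$. By the Cauchy–Schwarz inequality,

$$
\mathcal K^2\le\Lambda\int\Theta^2\le\tfrac12AB+o(\Lambda^2).
$$

By (12) and Lemma 3,

$$
B=\log(1/\omega)+O(1)=(\rho-\tfrac12)\log(1/\varepsilon)+O(1).
$$

Hence $A=\Lambda-B=(1-\rho)\log(1/\varepsilon)+O(1)$. This proves (9). The maximum of $\frac12(\rho-\frac12)(1-\rho)$ is $\frac1{32}$, reached at $\rho=\frac34$. $\square$

The maximizing exponent is exactly the exponent $3/4$ of [4]. We now show that (9) is asymptotically an equality when the distribution function

$$
\mathcal M(t):=|\{|p_0|\le t\}|
$$

varies regularly at zero. For $0<\kappa\le1$, consider the following condition.

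**(R$_\kappa$)** For every $\lambda>0$, $\mathcal M(\lambda t)/\mathcal M(t)\to\lambda^\kappa$ as $t\downarrow0$.

This condition implies (H1), and it allows logarithmic factors in $\mathcal M$.

**Theorem 7 (Equality).** *Under (R$_\kappa$),*

$$
\rho(\varepsilon)\to\frac12+\frac\kappa4,\qquad \frac{\mathcal K(\varepsilon)}{\log(1/\varepsilon)}\to\sqrt{\frac{\kappa(2-\kappa)}{32}} .
$$

*Proof.* Let $F$ be continuous on $[0,\infty)$, with $F(t)=O(t^{-2})$ at infinity. We claim that

$$
\frac1{\mathcal M(N\sigma)}\int_\Omega F(|\xi_0|)\,dx\to\kappa\int_0^\infty F(t)\,t^{\kappa-1}dt .\tag{13}
$$

This is a standard argument of regular variation. For compactly supported $F$, it follows from $|\{|\xi_0|\le t\}|=\mathcal M(N\sigma t)$. For small $t$ we have $\mathcal M(2t)\le3\mathcal M(t)$. Since $\mathcal M$ is bounded, $\mathcal M(2^jt)\le C3^j\mathcal M(t)$ for all $j\ge0$. So the set $\{|\xi_0|>2^J\}$ contributes $O((3/4)^J)$ to the left side of (13), uniformly in $\sigma$. This proves the claim.

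Substituting $w=4/(t^2+4)$ in (13), we see that $\nu_\sigma$ converges weakly to the beta distribution with density proportional to

$$
w^{-\kappa/2}(1-w)^{\kappa/2-1}.\tag{14}
$$

Its mean is $1-\kappa/2$ and its variance is $\kappa(2-\kappa)/8$. Thus $B/\Lambda\to\kappa/2$, and (11) gives $\Theta^2\to\kappa(2-\kappa)/8$. Both assertions follow, since $\Lambda\sim\frac12\log(1/\varepsilon)$. $\square$

## 3. Examples

### Logarithmic barrier with transversal switching

Consider the transversality condition of [4], imposed on $\partial\Omega$ as well.

**(H3)** $\nabla p_0(x)\ne0$ at every $x\in\bar\Omega$ with $p_0(x)=0$.

By the coarea formula, the image of Lebesgue measure under $p_0$ then has a density near $0$, with finite one-sided limits $d_\pm$. We have $d_\pm>0$ whenever $\{\pm p_0>0\}$ is nonempty. In particular, (H3) implies (R$_1$).

Let $\mathcal K_k(\varepsilon)$ be the integral of the $k$-th Frenet curvature with respect to arc length, so that $\mathcal K_1=\mathcal K$. Explicitly,

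$$
\mathcal K_k(\varepsilon)=\int_\sigma^{\bar\sigma}\frac{\delta_k}{\delta_{k-1}}\,\frac{dt}t,\qquad 
\delta_k:=\operatorname{dist}\big(\partial^ku',\operatorname{span}\{u',\dots,\partial^{k-1}u'\}\big),
$$

with $\delta_0:=\|u'\|_2$. Let $\mathcal O_k(\varepsilon)$ be the osculating $k$-plane, the affine space through $u_\varepsilon$ spanned by the first $k$ derivatives of the path.

**Theorem 8 (The limiting spiral).** *Let $\ell(z)=-\log z$. Assume (H3), or more generally (R$_1$), and take $\bar\varepsilon$ small enough.*

(i) *The total curvatures satisfy*

$$
\mathcal K(\varepsilon)\sim\frac{\sqrt2}8\log\frac1\varepsilon,\qquad 
\mathcal K_k(\varepsilon)\sim\frac{2k-1}8\log\frac1\varepsilon\quad(2\le k\le m-1).
$$

(ii) *For every $\lambda>0$, with $\operatorname{AGM}$ the arithmetic-geometric mean,*

$$
\langle T_\varepsilon,T_{\lambda\varepsilon}\rangle\to\frac{\lambda^{1/4}}{\operatorname{AGM}(1,\sqrt\lambda)} .
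$$

(iii) *The angle between $T_\varepsilon$ and $u_\varepsilon-u_0$ tends to $\arccos\sqrt{3/\pi}$. For $1\le k\le m$,*

$$
\frac{\operatorname{dist}(u_0,\mathcal O_k(\varepsilon))}{\|u_\varepsilon-u_0\|_2}\to c_k>0,
$$

*where $c_k$ depends only on $k$, and $c_1=\sqrt{1-3/\pi}\approx0.212$.*

*Proof.* By (10), $\partial(h_\sigma W^j)=(2j+1)h_\sigma W^j(1-W)$. Hence $\partial^jh_\sigma=h_\sigma\pi_j(W)$, where $\pi_j$ is a polynomial of degree $j$ with leading coefficient $(-1)^j(2j-1)!!$. Also,

$$
g(\xi_0)=h_\sigma F_0(W),\qquad F_0(w):=\frac1{1+\sqrt{1-w}} .
$$

For $\kappa=1$, the limit (14) is the arcsine distribution $\nu$ on $[0,1]$. By Theorem 4, the Gram matrix of

$$
v/\omega,\quad u'/\omega,\quad\dots,\quad\partial^{m-1}u'/\omega
$$

converges to that of $F_0,\pi_0,\dots,\pi_{m-1}$ in $L^2(\nu)$. The limit is nonsingular, because $F_0$ is not a polynomial. Distances between these vectors and their spans therefore pass to the limit.

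(i) The monic orthogonal polynomials of $\nu$ are the Chebyshev polynomials of $[0,1]$. The one of degree $k\ge1$ has norm $\sqrt2\,4^{-k}$. Thus

$$
\delta_0/\omega\to1,\qquad \delta_k/\omega\to(2k-1)!!\,\sqrt2\,4^{-k}.
$$

So $\delta_1/\delta_0\to\sqrt2/4$, and $\delta_k/\delta_{k-1}\to(2k-1)/4$ for $k\ge2$. It remains to integrate, using $\log(1/\sigma)\sim\frac12\log(1/\varepsilon)$.

(ii) By (5), up to $o(1)$ in $L^2$, the two tangents are the normalizations of $(\xi_0^2+4)^{-1/2}$ and $(\xi_0^2+4\lambda)^{-1/2}$. Apply (13) and Gauss's formula

$$
\int_0^\infty\frac{dt}{\sqrt{(t^2+a^2)(t^2+b^2)}}=\frac\pi{2\operatorname{AGM}(a,b)} .
$$

(iii) The ratio converges to the distance in $L^2(\nu)$ from $F_0/\|F_0\|$ to the polynomials of degree less than $k$, which is positive. Under $\nu$ we may write $w=\cos^2t$, with $t$ uniform on $(0,\pi/2)$. This gives $\int F_0\,d\nu=2/\pi$ and $\int F_0^2\,d\nu=4/(3\pi)$. The limiting cosine is therefore $\sqrt{3/\pi}$. $\square$

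Part (iii) limits extrapolation along the path. A Taylor predictor of order $k$ for the control lies in $\mathcal O_k(\varepsilon)$, whatever the parametrization and the step length. So it leaves at least the fraction $c_k+o(1)$ of the $L^2$ error, and the reparametrizations used in finite dimension [8, 10] cannot remove that fraction. This does not conflict with the superlinear method of [9], which eliminates the control and recovers it pointwise from the adjoint state.

### The other barriers

**Theorem 9.** *Assume (H3), and take $\bar\varepsilon$ small enough.*

(i) *Let $\ell(z)=z^{-\beta}$, and suppose that $p_0>0$ somewhere. Then, as $\varepsilon\downarrow0$,*

$$
\mathcal K(\varepsilon)\asymp
\begin{cases}
\log(1/\varepsilon)&\text{if }0<\beta<1,\\
\sqrt{\log(1/\varepsilon)}&\text{if }\beta=1,\\
1&\text{if }\beta>1.
\end{cases}
$$

(ii) *Let $\ell(z)=z\log z$, and suppose that $u_0\ne0$. Then the total curvature is finite.*

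*Proof.* (i) Put $a:=\beta+1$ and $\sigma:=(\beta\varepsilon/N)^{1/(a+1)}$. Again $\Pi_\varepsilon(q)=\sigma P(q/\sigma)$, where now $P(t)>0$ solves $P-P^{-a}=t$. We keep the notation of Section 2. The identities (3) and (4) remain valid with $h:=P-tP'$.

Writing $Z:=P^{a+1}$, we compute

$$
h=\frac{(a+1)P}{Z+a},\qquad t^2P''=a\Big(\frac{Z-1}{Z+a}\Big)^2h .
$$

We have $P\sim|t|^{-1/a}$ at $-\infty$ and $P\sim t$ at $+\infty$. Thus $h\asymp(1+|t|)^{-1/a}$ for $t\le0$, and $h\asymp(1+t)^{-a}$ for $t\ge0$. Moreover,

$$
|t^2P''-h/a|+(1+|t|)P''\le\frac C{1+|t|}.\tag{15}
$$

Since $0<P-t^+\le1$, equation (2) shows that $r$ is bounded. By (3), so are $u'$, $q'$ and $\partial u'$. From (3), (15) and (H3) we obtain

$$
\|\partial u'-u'/a\|_2\le C\sqrt\sigma,\qquad 
\|u'\|_2^2\asymp\sigma\int_0^{1/\sigma}(1+t)^{-2/a}dt .\tag{16}
$$

In particular, $u'$ and $\partial u'$ tend to zero in $L^2$, hence in $L^s$. So $q'$, $Q'(u_\varepsilon)\partial u'$ and $r=\sigma^{-1}\int_0^\sigma q'$ tend to zero uniformly. On the layer $\{-1\le\xi_0\le0\}$, (3) then gives, uniformly,

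$$
u'=h(\xi_0)+o(1),\qquad \partial u'=\xi_0^2P''(\xi_0)+o(1).
$$

The functions $h$ and $t^2P''$ are linearly independent on $[-1,0]$, since only the second vanishes at $0$. Also $d_+>0$. Hence, for small $\sigma$,

$$
\|\partial u'-\alpha u'\|_2\ge c(1+|\alpha|)\sqrt\sigma\qquad\text{for all }\alpha\in\mathbb R .
$$

Together with (16), this yields

$$
\Theta\asymp\Big(\int_0^{1/\sigma}(1+t)^{-2/a}dt\Big)^{-1/2}.
$$

This has order $1$ if $a<2$, order $(\log(1/\sigma))^{-1/2}$ if $a=2$, and order $\sigma^{1/2-1/a}$ if $a>2$. Integration in (4) proves (i).

(ii) Put $\sigma:=\varepsilon/N$, $l:=\log(1/\sigma)$ and $u:=u_\varepsilon$, so that $u+\sigma(1+\log u)=q_\varepsilon$. Distinguishing the cases $\Pi_\varepsilon(q_0)\ge\sigma$ and $\Pi_\varepsilon(q_0)<\sigma$ gives $|\delta\Pi(\varepsilon)|\le C\sigma l$. By (2),

$$
|u-u_0|+|q_\varepsilon-q_0|\le C\sigma l .
$$

Let $D:=u/(u+\sigma)$ and $\zeta:=u'/u=(q'-1-\log u)/(u+\sigma)$. Differentiating twice in $\sigma$ gives

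$$
Lu'=-D(1+\log u),\qquad Lu''=D\big(\sigma\zeta^2-2\zeta+Q''(u)(u',u')\big).
$$

For $j=1,2$ we have $\sqrt D\,(l+|\log u|)^j\le Cl^j$. This is clear where $u\ge\sigma$, and elsewhere it follows from $D\le u/\sigma$. Hence $\|u'\|_\infty+\|q'\|_\infty\le Cl$, and

$$
|Lu''|\le Cl^2\Big(1+\frac{\sqrt D}{u+\sigma}\Big)\le\frac{Cl^3}{|q_0|+\sigma}.
$$

To check the last inequality, fix a large constant $C_1$ and consider three regions.

- Where $|q_0|\le C_1\sigma l$, use $\sqrt D/(u+\sigma)\le1/\sigma$.
- Where $q_0>C_1\sigma l$, use $u\ge q_0/2$.
- Where $q_0<-C_1\sigma l$, we have $\sigma\log u\le q_\varepsilon\le-3\sigma l$. So $u\le\sigma^3$ and $\sqrt D/(u+\sigma)\le1$.

By (H3) and Lemma 1, $\|u''\|_2\le Cl^3\sigma^{-1/2}$, which is integrable at $0$. Fatou's lemma gives

$$
\liminf\|Lu'\|_2\ge\|1+\log u_0\|_{L^2(\{u_0>0\})}.
$$

The right side is positive, because $u_0$ is continuous, nonzero and vanishes on $\partial\Omega$. So $\|u'\|_2$ is bounded below, and $\|dT_\varepsilon/d\sigma\|_2\le\|u''\|_2/\|u'\|_2$ is integrable. $\square$

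### Explicit data

Let $\phi(y)=y$, and let $p\in C^2(\bar\Omega)$ be any function vanishing on $\partial\Omega$. Put

$$
u_0:=(-p/N)^+,\qquad f:=-u_0,\qquad \bar y:=\Delta p-p .
$$

Then $y_{u_0}=0$ and $p_0=p$. Since $J_0$ is strongly convex in $L^2$, the control $u_0$ is the unique solution and (H2′) holds.

Take for $\Omega$ the unit disc, and put $\chi:=(|x|^2-\frac14)^+$. The last three examples below refer to the logarithmic barrier.

- For $p=(|x|^2-\frac14)(1-|x|^2)$, condition (H3) holds and $p$ changes sign. Theorems 8 and 9 apply.
- For $p=|x|^{2/\kappa}(1-|x|^2)$ with $0<\kappa\le1$, condition (R$_\kappa$) holds. So (9) is sharp for every exponent in $(\frac12,\frac34]$.
- For $p=\chi^3(1-|x|^2)$, condition (H1) fails and $|E_k|=O(2^{-k/3})$. The total curvature is finite.
- For $p=e^{-1/\chi}(1-|x|^2)$, extended by zero where $\chi=0$, condition (H1) fails and $|E_k|\asymp k^{-2}$. The path has a limiting tangent, but its total curvature is infinite.
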